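# The price of solvency for an insurance company with a minimal reserve and small investment risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the diffusion model of Liang and Huang. An insurer controls cheap proportional reinsurance and dividends, holds its reserve in a risky asset, and fails at a positive minimal reserve. The mean return is positive and below the discount rate, and the investment volatility $\sigma_p$ tends to zero. We show that the dividend-maximizing company fails before a fixed time with probability asymptotic to a positive multiple of $\sigma_p^2$. We then find the least loss of dividends needed to produce any other law of the bankruptcy time on this scale. The answer is a discounted reverse relative entropy. As an application, the cost of the constraint $\mathbb P[\tau\le T]\le\varepsilon$, minimized over all adapted policies, tends to zero exactly when $\sigma_p^2\log\varepsilon\to0$, and we determine its asymptotics in that range.

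## 1. Introduction

We consider a large insurance company whose management chooses a retention level and a dividend stream. Its reserve earns a risky return and must stay above a guarantee fund $m$. Højgaard and Taksar [10] solved the dividend problem for $m=0$. Liang and Huang [13] added the fund and a solvency constraint. For the policy they study, bankruptcy is impossible if $m=0$. For $m>0$ they bound its probability from below by a quantity exponentially small in $1/\sigma_p^2$.

Bankruptcy can also be avoided when $m>0$ and $\sigma_p=0$, because a fully reinsured reserve then grows deterministically. It becomes unavoidable only when the fund and the investment risk are both present. This suggests our question: *how much insolvency does a small investment risk create, and what does it cost to remove a prescribed part of it?*

We answer it as $\sigma_p\to0$, with all other parameters fixed and with mean return $r$ and discount rate $c$ satisfying $0<r<c$.

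- The company could make its bankruptcy probability exponentially small, but it chooses one of exact order $\sigma_p^2$. The constant is an expected local time (Theorem 4.1).
- Multiplying the failure rate at time $t$ by $f(t)$ has a least cost proportional to a weighted integral of $f-1-\log f$. An explicit change of reinsurance attains this cost without moving the dividend barrier (Theorem 3.1).
- This leads to the asymptotic cost of a finite-horizon bankruptcy constraint, for all tolerances $\varepsilon$ with $\sigma_p^2\log\varepsilon\to0$ (Theorem 3.2).

Earlier work on solvency follows two lines. Paulsen [15], He, Hou and Liang [8], Bai, Hunting and Paulsen [2], and [13] forbid dividends below a level fixed by a ruin probability; see Avanzi, Wong and Zhu [1] for a recent model with a dividend restriction. Hipp [9] and Grandits [6] constrain the ruin probability itself, as we do. The closest work is [6], which treats Brownian motion with drift on a finite horizon. It characterizes a penalized problem by a viscosity solution and a barrier function, and gives an iterative algorithm. Small-noise exit problems in control are commonly studied on a logarithmic scale [4, 5], which does not detect probabilities of order $\sigma_p^2$. To our knowledge, neither the linear law nor the entropy formula has appeared before.

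Several of our tools are borrowed. The smooth-fit solution follows the approach of [10], and Lagrange multipliers are standard for ruin constraints [6]. Reflection at a wealth constraint is familiar from He and Pagès [7]. We identify occupation measures through a generator, in the spirit of Kurtz and Stockbridge [12]. The main step here is a time-dependent dilation of the optimal return function, which keeps its boundary layer intact and gives a bound valid for every policy.

Section 2 sets up the model. Section 3 states the main results and explains their economic meaning. Section 4 analyses the risk of the company, and Section 5 gives examples. Section 6 lists the lemmas. The appendix proves the main results and the lemmas.

## 2. Mathematical model

Fix $\mu,\sigma,m,T>0$, rates $0<r<c$, and an initial reserve $x>m$. Write $\delta=\sigma_p^2$. Let $W^1,W^2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. Under a policy $\pi=(a,L)$ the reserve satisfies
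$$dR_t=(\mu a_t+rR_t)\,dt+\sigma a_t\,dW^1_t+\sqrt\delta\,R_t\,dW^2_t-dL_t,\qquad R_{0-}=x.$$
The bankruptcy time is $\tau=\inf\{t\ge0:R_t\le m\}$.

The retention $a$ is progressively measurable with values in $[0,1]$. The dividend process $L$ is adapted, nondecreasing and right-continuous, with $L_{0-}=0$. The guarantee fund cannot be distributed: $L_t-L_{t-}\le R_{t-}-m$ for $t\le\tau$. Hence $R_\tau=m$ on $\{\tau<\infty\}$.

For $\delta>0$, define the return, the optimal return and the loss by
$$J(\pi)=\mathbb E\int_{[0,\tau]}e^{-ct}dL_t,\qquad V_\delta(x)=\sup_\pi J(\pi),\qquad D(\pi)=V_\delta(x)-J(\pi).$$
The *price of solvency* is
$$\mathcal C_\delta(\varepsilon)=\inf\{D(\pi):\mathbb P[\tau\le T]\le\varepsilon\},\qquad \inf\emptyset=\infty.$$
This constraint is imposed once, from the given initial reserve. In [13, 15] it is instead tested from the dividend barrier.

We also use the rescaled bankruptcy law on $[0,\infty)$,
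$$\nu_\delta^\pi(dt)=\delta^{-1}\mathbb P[\tau\in dt].$$
Convergence of these measures is vague, that is, against $C_c[0,\infty)$. All limits in $\delta$ may be taken along any sequence $\delta\downarrow0$.

## 3. Main result

We begin with the Hamilton–Jacobi–Bellman equation. Put
$$\mathcal L^a=\tfrac12(\sigma^2a^2+\delta y^2)\partial_y^2+(\mu a+ry)\partial_y,\qquad k=\frac{\mu^2}{2\sigma^2},$$
$$G(A)=\max_{0\le a\le1}\Big(\mu a-\tfrac12\sigma^2a^2A\Big)=\begin{cases}\mu-\sigma^2A/2,&A\le\mu/\sigma^2,\\ k/A,&A\ge\mu/\sigma^2.\end{cases}$$
The maximizer $\alpha(A)$ is $1$ in the first case and $\mu/(\sigma^2A)$ in the second.

For $y>0$, let $H_\delta(y,z)$ be the unique root $A$ of $G(A)-\frac12\delta y^2A=z$. It exists for all $z$ if $\delta>0$, and for $z>0$ if $\delta=0$. Consider
$$z_\delta'=c-r+(z_\delta+ry)H_\delta(y,z_\delta),\qquad z_\delta(m)=-rm\ \ (\delta>0),\qquad z_0(m+)=0.\tag{3.1}$$

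**Lemma 3.1.** *For each $\delta\ge0$, the solution of (3.1) reaches $\mu$ at a finite first point $b_\delta>m$. For $\delta>0$ it is defined on $(0,b_\delta]$. Set $A_\delta(y)=H_\delta(y,z_\delta(y))$ for $y\le b_\delta$, $A_\delta(y)=0$ for $y>b_\delta$, and $a_\delta=\alpha(A_\delta)$.*

*(i) The function defined by*
$$V_\delta'(y)=\exp\int_y^\infty A_\delta(\xi)\,d\xi,\qquad V_\delta(b_\delta)=\frac{\mu+rb_\delta}{c}$$
*is concave and $C^2$, is $C^3$ away from $b_\delta$, and satisfies*
$$\max_{0\le a\le1}(\mathcal L^a-c)V_\delta=-(c-r)(y-b_\delta)^+.\tag{3.2}$$
*Here $y>0$ if $\delta>0$, and $y>m$ if $\delta=0$. For $\delta>0$ it vanishes at $m$ and equals the optimal return on $(m,\infty)$. The policy $\pi_\delta^*$ with retention $a_\delta(R_t)$ and dividend barrier $b_\delta$ is optimal.*

*(ii) Write $v=V_0$. As $\delta\to0$, we have $b_\delta\to b_0$, $V_\delta\to v$ in $C^2_{\rm loc}(m,\infty)$, and $a_\delta\to a_0$ uniformly on $[m,\infty)$, where $a_0(m)=0$.*

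*(iii) The right limits at $m$ satisfy $v(m)=rm\,v'(m)/c\in(0,\infty)$. Moreover,*
$$\sigma^2a_0(y)^2=4rm\,(y-m)\big(1+O(\sqrt{y-m})\big)\qquad(y\downarrow m).\tag{3.3}$$

Next consider, on $[m,b_0]$, the operator
$$\mathcal A=\tfrac12\sigma^2a_0^2\,\partial_y^2+(\mu a_0+ry)\,\partial_y=\frac{d}{dM}\frac{d}{dS},\qquad M(dy)=\frac{2\,dy}{\sigma^2a_0^2S'}.$$
By (3.3), its scale density satisfies
$$\frac{S''}{S'}=-\frac1{2(y-m)}+O\big((y-m)^{-1/2}\big).$$
We can therefore normalize it by $S'(y)/A_0(y)\to1$ as $y\downarrow m$. Both $S'$ and the density of $M$ have order $(y-m)^{-1/2}$ near $m$, so both endpoints are regular.

Let $X$ be the diffusion with generator $\mathcal A$, instantaneously reflected at both ends and started at $x\wedge b_0$. Let $p$ be its transition density with respect to $M$. It is positive and continuous for $t>0$ [3, Ch. II; 11, §4.11]. Define
$$n(t)=\frac{c}{2r^2}\,p(t,x\wedge b_0,m),\qquad \nu_*(dt)=n(t)\,dt,\qquad N=\nu_*[0,T]\in(0,\infty).\tag{3.4}$$
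For a locally finite measure with Lebesgue decomposition $\nu=f\nu_*+\nu^\perp$, put
$$I(\nu)=\int_0^\infty e^{-ct}(f-1-\log f)\,d\nu_*+\int_{[0,\infty)}e^{-ct}\,d\nu^\perp.$$
This is the relative entropy of $e^{-ct}\nu_*$ with respect to $e^{-ct}\nu$, in the form used for unnormalized measures.

Finally, for a bounded $C^1$ function $s(t)$, let $\pi[s]$ be the policy with dividend barrier $b_\delta$ and retention
$$a_t=\alpha\big(e^{-s(t)}A_\delta(e^{-s(t)}R_t)\big).\tag{3.5}$$
Any initial excess over $b_\delta$ is paid at once. The feedback is Lipschitz in the reserve, so the reflected equation has a unique strong solution up to $\tau$ [14]. Note that $\pi[0]=\pi_\delta^*$.

**Theorem 3.1.** *Under the assumptions of Section 2, let $\delta\to0$.*

*(i) If $D(\pi_\delta)=O(\delta)$, the measures $\nu_\delta^{\pi_\delta}$ are relatively compact. For any policies with $\nu_\delta^{\pi_\delta}\to\nu$,*
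$$\liminf \delta^{-1}D(\pi_\delta)\ge v(m)I(\nu).$$

*(ii) Let $\varphi\in C_c^1[0,\infty)$ and $\pi_\delta=\pi[\delta\varphi/(2r)]$. Then*
$$\nu_\delta^{\pi_\delta}\to e^{-\varphi}\nu_*,\qquad \delta^{-1}D(\pi_\delta)\to v(m)I(e^{-\varphi}\nu_*).$$

*(iii) If $I(\nu)<\infty$, there are policies $\pi_\delta=\pi[s_\delta]$ with $\nu_\delta^{\pi_\delta}\to\nu$ and $\delta^{-1}D(\pi_\delta)\to v(m)I(\nu)$.*

For $0<\kappa<N$, let $\lambda>0$ be the unique root of
$$\int_0^T\frac{n(t)}{1+\lambda e^{ct}}\,dt=\kappa.$$
For $\kappa\ge N$, let $\lambda=0$. Define
$$K(\kappa)=\int_0^Te^{-ct}\log(1+\lambda e^{ct})\,n(t)\,dt-\lambda\kappa,\qquad \nu^\lambda(dt)=\frac{n(t)\,dt}{1+\lambda e^{ct}\mathbf 1_{\{t<T\}}}.$$

**Theorem 3.2.** *Under the assumptions of Section 2, let $\delta\to0$ and $\varepsilon=\varepsilon_\delta\in(0,1)$.*

*(i) If $\varepsilon/\delta\to\kappa\in(0,\infty)$, then*
$$\mathcal C_\delta(\varepsilon)=v(m)K(\kappa)\,\delta+o(\delta).$$
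*All feasible policies whose loss is within $o(\delta)$ of this value have $\nu_\delta^{\pi_\delta}\to\nu^\lambda$. Such policies can be chosen of the form $\pi[s_\delta]$.*

*(ii) If $\varepsilon/\delta\to0$ and $\delta\log\varepsilon\to0$, then*
$$\mathcal C_\delta(\varepsilon)\sim v(m)\,\delta\log\frac{\delta}{\varepsilon}\,\int_0^Te^{-ct}n(t)\,dt.$$

*(iii) $\mathcal C_\delta(\varepsilon)\to0$ if and only if $\delta\log\varepsilon\to0$.*

**Economic and financial interpretation.**

(1) The number $v(m)$ is the limiting value of a company just above its guarantee fund. It is what shareholders lose at bankruptcy. Multiplying the failure rate by $e^{-u}$ saves the fraction $1-e^{-u}$ of this expected loss, but sacrifices profit equal to $u$ times that loss. The net cost $e^{-u}-1+u$ is the integrand of $I$.

(2) Rule (3.5) amounts to reinsuring as though the fund were $me^{s(t)}$. Under a binding constraint with $\varepsilon\sim\kappa\sigma_p^2$, the appropriate fictitious fund before time $T$ is approximately
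$$m\,(1+\lambda e^{ct})^{\sigma_p^2/(2r)}.$$
Later failures are suppressed more strongly, because the cost of preventing them is discounted and the constraint is not.

(3) In the range of Theorem 3.2(ii), the price grows only logarithmically in $1/\varepsilon$.

**Remark 3.1.** In [13] the optimal retention is stated to be $\min(\lambda_0y,1)$, with a constant $\lambda_0>\mu/\sigma^2$. That formula belongs to the power solution of the HJB equation, which vanishes at $0$ rather than at $m$. Since $a_\delta(m)\to0$, it is not the maximizer in (3.2) for small $\delta$. We therefore prove Lemma 3.1 directly and use no result of [13].

## 4. Analysis of the risk of the company

With full reinsurance and no dividends, the reserve is a geometric Brownian motion. For $\delta<2r$, its probability of ever falling from $y$ to $m$ is
$$(m/y)^{2r/\delta-1}.\tag{4.1}$$
The optimal company accepts a much larger risk.

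**Theorem 4.1.** *Under $\pi_\delta^*$, as $\sigma_p\to0$,*
$$\mathbb P[\tau\le T]\sim N\sigma_p^2=\frac{c\,\sigma_p^2}{2r^2}\int_0^Tp(t,x\wedge b_0,m)\,dt.$$

*Proof.* Take $\varphi=0$ in Theorem 3.1(ii), and note that $\nu_*$ has no atom at $T$. $\square$

The integral is the expected local time of $X$ at $m$. Thus the limiting company repeatedly touches its guarantee fund, and a small investment risk turns these contacts into failures at the rate $c\sigma_p^2/(2r^2)$ per unit of local time.

The second result shows that the change of reinsurance in Theorem 3.1 is necessary.

**Theorem 4.2.** *Let $\pi_\delta$ use the retention $a_t=a_\delta(R_t)$ and an arbitrary dividend process. If $D(\pi_\delta)\to0$, then*
$$\liminf\delta^{-1}\mathbb P[\tau\le T]\ge N.$$

*Proof.* We use the notation and lemmas of Section 6, with $\theta=\tau$ and $\rho=0$. Passing to a subsequence, we may assume $\mathbb P[\tau\le T]=O(\delta)$. Take $\varphi\in C^1$ with compact support in $[0,T)$ and $0\le\varphi\le e^{ct}$.

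The function $Z_\delta$ is $C^1$, piecewise $C^2$ and nonincreasing. The reserve spends zero time at $b_\delta$, since its diffusion coefficient is positive. Thus (6.1) applies to $\varphi(t)Z_\delta(y)$, and (6.8) gives
$$Z_\delta(m)\,\mathbb E[e^{-c\tau}\varphi(\tau)]\ge2r\Delta_0(\varphi)-C\,\Gamma\{y\ge b_\delta\}.$$
Apply Lemma 6.3(ii) with $\omega=1$ on the support of $\varphi$ and $\omega=0$ after $T$. Lemmas 6.4 and 6.5 then show that the right side tends to $2rv(m)\ell(\varphi)$. By Lemma 6.1, $\delta Z_\delta(m)=\delta mV_\delta'(m)\to2rv(m)$. Hence $\liminf\delta^{-1}\mathbb P[\tau\le T]\ge\ell(\varphi)$. Let $\varphi\uparrow e^{ct}\mathbf 1_{[0,T)}$. $\square$

So removing a fixed percentage of the bankruptcy risk by dividend decisions alone costs an amount bounded away from zero. Reinsurance achieves the same reduction at cost $O(\sigma_p^2)$.

## 5. Examples

**Example 5.1.** Let $\kappa=uN$ with $0<u<1$. The proof of Theorem 3.2 shows that $K(\kappa)=I(\nu^\lambda)$ is the minimum of $I$ subject to $\nu[0,T]\le\kappa$. Jensen's inequality and the trial density $f=u$ on $[0,T]$, $f=1$ afterwards, give
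$$e^{-cT}(u-1-\log u)\le K(uN)/N\le u-1-\log u.$$
For $cT=0.05$ these bounds differ by less than five percent. For $u=1/2$, $1/10$ and $1/100$, the upper bound is approximately $0.193$, $1.403$ and $3.615$.

**Example 5.2.** Differentiating (3.2) at $\delta=0$ gives $\mathcal Av'=(c-r)v'$ on $(m,b_0)$. Also $v''(b_0)=0$ and $(dv'/dS)(m+)=-v'(m)$. Fact (F2) of Section 6 yields
$$\int_0^\infty e^{-(c-r)t}n(t)\,dt=\frac{c}{2r^2}\,\frac{v'(x)}{v'(m)}.$$
In particular $N\le c\,e^{(c-r)T}/(2r^2)$, whatever the values of $\mu$, $\sigma$, $m$ and $x$.

## 6. Properties of the return function and the bankruptcy time

We use two standard facts about a regular diffusion with reflecting endpoints [3, Ch. II; 11, Ch. 4]. Let $q>0$.

**(F1)** For $f\in C[m,b_0]$, the resolvent $u(y)=\mathbb E_y\int_0^\infty e^{-qt}f(X_t)\,dt$ is the unique continuous solution of $qu-\mathcal Au=f$ with $du/dS=0$ at both ends.

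**(F2)** The function $u(y)=\int_0^\infty e^{-qt}p(t,y,m)\,dt$ is the unique continuous solution of $qu=\mathcal Au$ with $du/dS=-1$ at $m+$ and $du/dS=0$ at $b_0$.

For a policy $\pi$ and a stopping time $\theta\le\tau$, put
$$D_\theta=V_\delta(x)-\mathbb E\int_{[0,\theta]}e^{-ct}dL_t,\qquad \int F\,d\Gamma=\mathbb E\int_0^\theta e^{-ct}F(t,R_t)\,dt.$$
For $u\in C^{1,2}$ with $u(t,m)$, $u_t$, $u_y$ and $y^2u_{yy}$ bounded, Itô's formula reads
$$\mathbb E[e^{-c\theta}u(\theta,R_\theta)]+\mathbb E\int_{[0,\theta]}e^{-ct}u_y\circ dL=u(0,x)+\mathbb E\int_0^\theta e^{-ct}(\partial_t+\mathcal L^{a_t}-c)u\,dt.\tag{6.1}$$
In $u_y\circ dL$, a jump contributes $\int_{R_t}^{R_{t-}}u_y(t,y)\,dy$. Terminal terms vanish on $\{\theta=\infty\}$.

Localization in (6.1) is justified because $R$ is dominated by the reserve with the same retention process and no dividends. That reserve is square integrable on bounded time intervals and has mean $O(e^{rt})$. Taking $u=y$ gives $J(\pi)\le x+\mu/c$. Taking $u=V_\delta$ gives
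$$\begin{aligned}D_\theta={}&\mathbb E[e^{-c\theta}V_\delta(R_\theta)]+\mathbb E\int_{[0,\theta]}e^{-ct}(V_\delta'-1)\circ dL\\&+\mathbb E\int_0^\theta e^{-ct}\big\{V_\delta'(R_t)\,Q(A_\delta(R_t),a_t)+(c-r)(R_t-b_\delta)^+\big\}dt,\end{aligned}\tag{6.2}$$
where
$$Q(A,a)=G(A)-\mu a+\tfrac12\sigma^2a^2A\ge\tfrac\mu2(a-\alpha(A))^2.$$
The last inequality holds because $Q=\frac12\sigma^2A(a-\alpha(A))^2$ for $A\ge\mu/\sigma^2$, and $Q=(1-a)[\mu-\frac12\sigma^2A(1+a)]$ otherwise. Comparing (6.2) at $\theta$ and at $\tau$, we obtain
$$D_\theta\le D(\pi)+\mathbb E[e^{-c\theta}V_\delta(R_\theta)].\tag{6.3}$$

Now set
$$h=\frac{m\delta}{2r},\qquad Z_\delta=yV_\delta'-V_\delta,\qquad g_\delta=V_\delta'\,(\mu-\sigma^2A_\delta)^+,\qquad \ell(\varphi)=\int_0^\infty e^{-ct}\varphi\,d\nu_*.$$
Let $C_b^1$ denote the functions on $[0,\infty)$ that are bounded together with their continuous derivative. For $\varphi\in C_b^1$ and $\rho\ge0$, write
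$$s=\frac{\rho\varphi}{2r},\qquad \tilde y=e^{-s(t)}y,\qquad U^\varphi(t,y)=e^{s(t)}V_\delta(\tilde y),$$
$$\Delta_\rho(\varphi)=\frac1{2r}\Big\{\varphi(0)Z_\delta(x)+\int\big[\dot\varphi\,e^sZ_\delta(\tilde y)+\varphi\,g_\delta(\tilde y)\big]d\Gamma\Big\}.$$
Below, $\delta$ and $\rho$ are small. Constants $C$ may depend on the fixed parameters and test functions, but not on $\delta$, $\rho$, $\pi$ or $\theta$.

**Lemma 6.1.** *(i) We have $hV_\delta'(m)\to v(m)$, and $V_\delta(m+hu)\to v(m)(1-e^{-u})$ locally uniformly in $u\in\mathbb R$.*

*(ii) For $y\ge m$, $V_\delta'(y)\le C\big(1+\delta^{-1}e^{-3(y-m)/(4h)}\big)$.*

*(iii) On $[m/2,\infty)$, we have $\delta yA_\delta\le C$, $0\le g_\delta\le C$ and $-C\le Z_\delta\le CV_\delta'$.*

*In particular, for $\rho=\delta$, uniformly in $t\ge0$ and $y\ge m$,*
$$U^\varphi(t,m)\to v(m)(1-e^{\varphi(t)}),\qquad V_\delta'(\tilde y)\le CV_\delta'(y).\tag{6.4}$$

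**Lemma 6.2.** *For every $\pi$ and $\theta\le\tau$,*
$$D_\theta-\mathbb E[e^{-c\theta}U^\varphi(\theta,R_\theta)]\ge\rho\Delta_\rho(\varphi)-C\rho^2.\tag{6.5}$$
*If $\pi$ agrees with $\pi[s]$ up to $\theta$, then*
$$D_\theta-\mathbb E[e^{-c\theta}U^\varphi(\theta,R_\theta)]\le\rho\Delta_\rho(\varphi)+C\rho^2+C\rho\,\Gamma\{y\ge b_\delta-C\rho\}.\tag{6.6}$$
*For every $\pi$ and $\theta\le\tau$,*
$$\mathbb Ee^{-c\theta}\le C(\delta+D_\theta).\tag{6.7}$$
*Finally, for $\delta\ge0$, $y>m$ and $y\ne b_\delta$,*
$$(\mathcal L^{a_\delta(y)}-c)Z_\delta=g_\delta-(c-r)b_\delta\mathbf 1_{\{y>b_\delta\}}.\tag{6.8}$$

**Lemma 6.3.** *Let $\psi_\beta(y)=e^{-\beta(y-m)/h}$.*

*(i) For each $\beta>1$ there is $\gamma>0$ such that, for small $\delta$ and every policy, $e^{-\gamma(t\wedge\tau)/\delta}\psi_\beta(R_{t\wedge\tau})$ is a submartingale.*

*(ii) If $R_t\ge me^{s(t)}$ on $[0,\theta]$, then for $\omega\in C_b^1$,*
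$$\int\omega(t)^2V_\delta'(\tilde y)^2\,d\Gamma\le C\big(1+\delta^{-1}\mathbb E[e^{-c\theta}\omega(\theta)^2]\big).$$

**Lemma 6.4.** *If $\delta\to0$ and $D_\theta\to0$, then $\Gamma$ converges weakly to $\Gamma_0(dt,dy)=e^{-ct}dt\,\mathbb P[X_t\in dy]$. In particular, $\Gamma\{y\ge b_\delta-C\rho\}\to0$ if $\rho\to0$.*

**Lemma 6.5.** *Let $\delta$, $\rho$ and $D_\theta$ tend to zero.*

*(i) If $\int\dot\varphi^2V_\delta'(\tilde y)^2d\Gamma$ is bounded, then $\Delta_\rho(\varphi)\to v(m)\ell(\varphi)$.*

*(ii) If $\dot\varphi\le0$, then $\limsup\Delta_\rho(\varphi)\le v(m)\ell(\varphi)$.*

**Lemma 6.6.** *For bounded Borel $\varphi$ with compact support, put*
$$B(\varphi,\nu)=\ell(\varphi)-\int e^{-ct}(e^\varphi-1)\,d\nu.$$
*Then*
$$I(\nu)=B(\varphi,\nu)+I(e^\varphi\nu),\qquad I(\nu)=\sup_{\varphi\in C_c^1[0,\infty)}B(\varphi,\nu).\tag{6.9}$$
*Moreover, $I\ge0$, and $I$ vanishes only at $\nu_*$.*

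## 7. Appendix

**Proof of Theorem 3.1.** Throughout, take $\theta=\tau$ and write $\nu_\delta=\nu_\delta^{\pi_\delta}$.

(i) Suppose $D(\pi_\delta)=O(\delta)$. By (6.7), $\int e^{-ct}d\nu_\delta$ is bounded, which gives relative compactness. For the lower bound we may assume $D(\pi_\delta)=O(\delta)$ after passing to a subsequence.

Lemma 6.3(ii), with $\rho=0$ and $\omega=1$, bounds $\int V_\delta'(y)^2d\Gamma$. Now take $\rho=\delta$ and $\varphi\in C_c^1$. By (6.4), Lemma 6.5(i) applies. Dividing (6.5) by $\delta$ and using (6.4) again gives
$$\liminf\delta^{-1}D(\pi_\delta)\ge v(m)B(\varphi,\nu).$$
Take the supremum over $\varphi$ and use (6.9).

(ii) Let $\rho=\delta$ and $P_\delta=\delta^{-1}\mathbb Ee^{-c\tau}$. We first show that $P_\delta$ is bounded. Lemma 6.1 and Lemma 6.3(ii), used as in (i), give
$$|\Delta_\delta(\varphi)|+|\Delta_\delta(\varphi-1)|\le C(1+\sqrt{P_\delta}).$$
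Subtracting (6.5) for $\varphi-1$ from (6.6) for $\varphi$, we get
$$\mathbb E\big[e^{-c\tau}(U^{\varphi-1}-U^\varphi)(\tau,m)\big]\le C\delta(1+\sqrt{P_\delta}).$$
By (6.4), $(U^{\varphi-1}-U^\varphi)(t,m)$ tends uniformly to $v(m)e^{\varphi(t)}(1-e^{-1})$, which is bounded away from zero. Hence $P_\delta\le C(1+\sqrt{P_\delta})$, so $P_\delta$ is bounded. Then (6.6) gives $D(\pi_\delta)=O(\delta)$.

Let $\nu$ be a limit point of $\nu_\delta$. Along the corresponding subsequence, (6.5), (6.6) and Lemmas 6.4–6.5 give
$$\delta^{-1}D(\pi_\delta)\to v(m)B(\varphi,\nu).$$
Part (i) implies $B(\varphi,\nu)\ge I(\nu)$. By (6.9), $I(e^\varphi\nu)=0$. Thus $\nu=e^{-\varphi}\nu_*$ and $B(\varphi,\nu)=I(\nu)$. Since the limit point was arbitrary, (ii) follows.

(iii) Partition $[0,j)$ into intervals $E$ of length $2^{-j}$. Define $\varphi_j=0$ on $[j,\infty)$, and on each $E$ set
$$e^{-\varphi_j}=\int_Ee^{-ct}d\nu\Big/\int_Ee^{-ct}d\nu_*.$$
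The numerator is positive because $I(\nu)<\infty$. The measures $\nu_j=e^{-\varphi_j}\nu_*$ and $\nu$ have the same discounted mass on each $E$. Hence $\nu_j\to\nu$, and
$$I(\nu_j)=B(\varphi_j,\nu_j)=B(\varphi_j,\nu)\le I(\nu).$$
Smooth $\varphi_j$ to a $C_c^1$ function, changing $I(\nu_j)$ by at most $1/j$ and $\nu_j$ by at most $1/j$ in total variation. Apply (ii), and let $j=j(\delta)\to\infty$ slowly enough. This gives $\nu_\delta\to\nu$ and $\limsup\delta^{-1}D(\pi_\delta)\le v(m)I(\nu)$. Part (i) supplies the reverse inequality. $\square$

**Proof of Theorem 3.2.** (i) Put $\varphi_\lambda=\log(1+\lambda e^{ct})\mathbf 1_{[0,T)}$. If $\nu[0,T)\le\kappa$, then (6.9) gives
$$I(\nu)=\ell(\varphi_\lambda)-\lambda\nu[0,T)+I(e^{\varphi_\lambda}\nu)\ge K(\kappa)+I(e^{\varphi_\lambda}\nu).\tag{7.1}$$
Also $I(\nu^\lambda)=K(\kappa)$. For feasible policies with loss $O(\delta)$, every limit point $\nu$ satisfies $\nu[0,T)\le\kappa$. Theorem 3.1(i) therefore gives the lower bound.

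If $\lambda'>\lambda$, then $\nu^{\lambda'}[0,T]<\kappa$. The policies of Theorem 3.1(iii) for $\nu^{\lambda'}$ are thus feasible for small $\delta$. Letting $\lambda'\downarrow\lambda$ gives the upper bound, and a diagonal choice gives policies of the stated form.

Finally, limit points for asymptotically optimal policies have $I(\nu)\le K(\kappa)$. By (7.1), they equal $\nu^\lambda$.

(ii) Put $\Lambda=\log(\delta/\varepsilon)$ and $\rho=\delta\Lambda$. Then $\Lambda\to\infty$ and $\rho\to0$. Fix a small $\eta>0$. In both bounds we use $s=\rho\varphi/(2r)$ with $\varphi\ge0$, and
$$\theta=\inf\{t\ge0:R_t\le me^{s(t)}\}\le\tau.$$

*Lower bound.* Choose $\varphi\in C_b^1$ with $0\le\varphi\le1-\eta$ and $\varphi=0$ on $[T-2\eta,\infty)$. It suffices to consider feasible policies with $D(\pi)=O(\rho)$.

For small $\delta$ we have $(1+\eta)m(e^{s(t)}-1)/h\le\Lambda$ for all $t$. By Lemma 6.3(i) and optional stopping, on $\{\theta\le T-\eta\}$,
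$$e^{-\Lambda}\le\psi_{1+\eta}(R_\theta)\le\mathbb P[\tau\le T\mid\mathcal F_\theta]+e^{-\gamma\eta/\delta}.$$
Since $\delta\Lambda\to0$, the last term is eventually at most $e^{-\Lambda}/2$. Consequently,
$$\mathbb P[\theta\le T-\eta]\le2e^\Lambda\varepsilon=2\delta.\tag{7.2}$$

Reduce any lump payment at $\theta$ so that the reserve then equals $me^{s(\theta)}$, and pay nothing afterwards. Let $D_\theta'$ refer to this modified policy, which has the same measure $\Gamma$. By (6.3) and $V_\delta'\ge1$,
$$D_\theta'\le D(\pi)+\mathbb E[e^{-c\theta}V_\delta(me^{s(\theta)})]\le D(\pi)+C\delta.$$
The second inequality uses (7.2) and $V_\delta(m)=0$.

Apply Lemma 6.3(ii) to the modified policy, with $\omega=1$ on $[0,T-2\eta]$ and $\omega=0$ after $T-\eta$. By (7.2), the hypothesis of Lemma 6.5(i) holds. The terminal term in (6.5) is zero, so
$$\liminf\rho^{-1}D(\pi)\ge v(m)\ell(\varphi).$$
Let $\eta\to0$, with $\varphi$ approaching $\mathbf 1_{[0,T)}$.

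*Upper bound.* Choose $\varphi\in C_b^1$ nonincreasing, equal to $1+\eta$ on $[0,T]$ and to zero after $T+\eta$. Follow $\pi[s]$ until $\theta$. Afterwards reinsure fully and pay nothing. Then $D(\pi)=D_\theta$ and $U^\varphi(\theta,R_\theta)=0$.

Since $\dot\varphi\le0$ and $Z_\delta\ge-C$, we have $\Delta_\rho(\varphi)\le C$. So (6.6) gives $D_\theta\le C\rho$. Lemmas 6.4 and 6.5(ii) now sharpen this to
$$\limsup\rho^{-1}D(\pi)\le v(m)\ell(\varphi).$$
By (6.7), $\mathbb P[\theta\le T]\le C\rho$. Formula (4.1) then gives, for small $\delta$,
$$\mathbb P[\tau\le T]\le C\rho\,e^{-(1+\eta)\Lambda}=C\Lambda e^{-\eta\Lambda}\varepsilon\le\varepsilon.$$
The policy is therefore feasible. Let $\eta\to0$.

(iii) If $\delta\log\varepsilon\to0$, apply (ii) to $\min(\varepsilon,\delta^2)$ and use the monotonicity of $\mathcal C_\delta$.

Conversely, suppose that along a sequence $\mathcal C_\delta(\varepsilon)\to0$ and $\varepsilon\le e^{-d/\delta}$ for some $d>0$. Put $\rho=(\mathcal C_\delta(\varepsilon)+\delta)^{1/2}$ and $\varepsilon'=\delta e^{-\rho/\delta}$. Eventually $\varepsilon'\ge\varepsilon$, and (ii) applies to $\varepsilon'$. Thus
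$$\rho^2\ge\mathcal C_\delta(\varepsilon)\ge\mathcal C_\delta(\varepsilon')\ge\rho/C,$$
which contradicts $\rho\to0$. $\square$

**Proof of Lemma 3.1.** The function $H_\delta$ is $C^1$. On $\{z\le\mu\}$ it is nonnegative and nonincreasing in both variables, and it vanishes at $z=\mu$.

Let $\delta>0$ and put $w=(z_\delta+ry)/c$. Then
$$w'=1+wH_\delta(y,z_\delta),\qquad w(m)=0,\tag{7.3}$$
so $w$ has the sign of $y-m$. To the right of $m$, $z_\delta'\ge c-r$ until $z_\delta$ reaches $\mu$. Hence $b_\delta\le m+(\mu+rm)/(c-r)$, and $A_\delta$ is nonincreasing on $[m,\infty)$. To the left of $m$ we have $w'\le1$, hence $y-m\le w<0$. The solution therefore extends to $(0,m]$.

The inverse $y_\delta$ of $z_\delta|_{[m,b_\delta]}$ solves
$$\frac{dy}{dz}=\Phi_\delta(y,z):=\frac1{c-r+(z+ry)H_\delta(y,z)},\qquad y(-rm)=m.$$
Define $\Phi_0$ by the same formula for $z>0$, and set $\Phi_0=0$ for $z\le0$. On $[m,\infty)\times[-rm,\mu]$, the function $\Phi_0$ is continuous and $|\partial_y\Phi_0|\le1/(m(c-r))$. The corresponding solution $y_0$ equals $m$ for $z\le0$ and is strictly increasing for $z>0$. Its inverse is $z_0$.

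For every $\delta\ge0$, differentiation and the value at $b_\delta$ show that
$$cV_\delta=(z_\delta+ry)V_\delta'\qquad(y\le b_\delta).\tag{7.4}$$
Together with $V_\delta''=-A_\delta V_\delta'$, this gives (3.2) below $b_\delta$. Above $b_\delta$ the function is affine with slope one, and (3.2) is immediate. The regularity follows from that of $A_\delta$. For $\delta>0$, (7.4) gives $V_\delta(m)=0$. Identity (6.2), which uses only these properties, shows that $J(\pi)\le V_\delta(x)$, with equality for $\pi_\delta^*$. This proves (i).

Near $m$ we have $z_0=k/A_0=\mu a_0/2$, and (3.1) becomes
$$(z_0^2)'=2kry+2(c-r+k)z_0.$$
This gives (3.3). Hence $A_0$ is integrable at $m$, and (7.4) gives $cv(m)=rm\,v'(m)$. This proves (iii).

Finally, $0\le\Phi_\delta\le1/(c-r)$. For each $z>-rm$, $\Phi_\delta(\cdot,z)\to\Phi_0(\cdot,z)$ uniformly on bounded subsets of $[m,\infty)$. Dominated convergence and Gronwall's inequality give $y_\delta\to y_0$ uniformly. Hence $b_\delta\to b_0$, and $A_\delta\to A_0$ locally uniformly on $(m,\infty)$. The convergence of $V_\delta$ follows. The functions $a_\delta$ are nonnegative and nondecreasing, and $a_0(m+)=0$, so their convergence is uniform up to $m$. $\square$

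**Proof of Lemma 6.1.** We start with (iii). On $[m/2,b_\delta]$, both $z_\delta$ and $w$ are uniformly bounded, and
$$\tfrac12\delta y^2A_\delta=G(A_\delta)+ry-cw,\qquad 0<G(A_\delta)\le\mu a_\delta.\tag{7.5}$$
This bounds $\delta yA_\delta$. The function $Z_\delta$ is nonincreasing, equals $(y-w)V_\delta'$ below $b_\delta$, and is constant above $b_\delta$. Its bounds follow.

There is a fixed $y_1>m$ such that $A_\delta\ge2\mu/\sigma^2$ on $[m/2,y_1]$ for small $\delta$. To the left of $m$ this follows from (7.5) and $w<0$. To the right it follows from monotonicity and $A_0(m+)=\infty$. Consequently,
$$V_\delta'\le C\quad\text{on }\{y\ge m/2:A_\delta(y)<2\mu/\sigma^2\},\tag{7.6}$$
which bounds $g_\delta$.

(i) Below $b_\delta$, equation (3.2) can be written as
$$\frac{\delta}{2r}\,yV_\delta''+\Big(1+\frac{G(A_\delta)}{ry}\Big)V_\delta'=\frac{cV_\delta}{ry}.$$
Integrate over $[m,m+\eta]$, treating the first term by parts. For fixed small $\eta$ this gives
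$$\limsup_{\delta\to0}|hV_\delta'(m)-v(m+\eta)|\le C\big(\eta+a_0(m+\eta)\big).$$
Let $\eta\to0$ to obtain $hV_\delta'(m)\to v(m)$.

On $|y-m|\le u_0h$ with $u_0$ fixed, (7.3) and $hA_\delta\le C$ give $w=O(h)$. Then (7.5) gives first $A_\delta\to\infty$ and next $hA_\delta\to1$, uniformly there. Hence $hV_\delta'(m+hu)\to v(m)e^{-u}$, and integration proves (i).

(ii) Fix $y_2\in(m,b_0)$ with $y_2\le9m/8$. On $[m,y_2]$, (7.4) and (7.5) give
$$hA_\delta\ge\frac my\Big(1-\frac{cV_\delta}{ryV_\delta'}\Big).$$
The right side is at least $3/4$ where $V_\delta'\ge C_1$, provided $C_1$ is a large constant. Take also $C_1>V_\delta'(y_2)$ for all small $\delta$. Then
$$V_\delta'(y)\le\max\{C_1,\ V_\delta'(m)e^{-3(y-m)/(4h)}\}\qquad(y\ge m),$$
and (ii) follows from (i).

For (6.4), note that $me^{-s}=m-h\varphi+O(\delta^2)$ and
$$|\log V_\delta'(\tilde y)-\log V_\delta'(y)|\le|s|\sup_{\xi\ge m/2}\xi A_\delta(\xi)\le C.\qquad\square$$

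**Proof of Lemma 6.2.** Write $U=U^\varphi$ and $A=A_\delta(\tilde y)$. Then
$$U_y=V_\delta'(\tilde y)\ge1,\qquad U_{yy}=-e^{-s}AU_y,\qquad U_t=-\dot s\,e^sZ_\delta(\tilde y).$$
The investment terms of $\mathcal L^a$ commute with dilations. Therefore (3.2) gives the exact identity
$$\max_a(\mathcal L^a-c)U=-V_\delta'(\tilde y)\big[e^sG(A)-G(e^{-s}A)\big]-(c-r)(y-b_\delta e^s)^+.\tag{7.7}$$
The maximum is attained by the feedback (3.5).

For $|s|\le\log2$, both the bracket and $g_\delta(\tilde y)$ vanish when $A\ge2\mu/\sigma^2$. On the remaining set, (7.6) applies. Since $G'$ is Lipschitz and $G+AG'=(\mu-\sigma^2A)^+$, we obtain, uniformly,
$$V_\delta'(\tilde y)\big[e^sG(A)-G(e^{-s}A)\big]=s\,g_\delta(\tilde y)+O(s^2).$$
Because $x>m$ is fixed, we also have $U(0,x)=V_\delta(x)-s(0)Z_\delta(x)+O(\rho^2)$. Substitution in (6.1) proves (6.5).

For $\pi[s]$, only two further terms separate the two sides. The first is $\mathbb E\int e^{-ct}(U_y-1)\circ dL$. Dividends are paid only at levels $y\ge b_\delta$. Just below $b_\delta$, the function $A_\delta=2(\mu-z_\delta)/(\sigma^2+\delta y^2)$ is uniformly Lipschitz, and it vanishes at $b_\delta$. So $U_y-1=O(\rho^2)$ at the paying levels, and this term is $O(\rho^2)$. The second is $(c-r)\int(y-b_\delta e^s)^+d\Gamma$. Since $R_t\le b_\delta$, it is bounded by the last term of (6.6). This proves (6.6).

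For (6.7), take $\varphi=-1$ and $\rho=\delta$ in (6.5). Then $|\Delta_\delta(-1)|\le C$, while
$$U(\theta,R_\theta)\ge U(\theta,m)\to v(m)(1-e^{-1})>0.$$

For (6.8), fix $y\ne b_\delta$ and let $s$ be a constant near zero. Identity (7.7) then holds for $\delta=0$ as well. The quantity $(\mathcal L^{a_\delta(y)}-c)U(y)$ is at most the right side of (7.7), with equality at $s=0$. The two $s$-derivatives therefore agree there. Since $\partial_sU|_{s=0}=-Z_\delta$, this is (6.8). $\square$

**Proof of Lemma 6.3.** For $\tilde y\ge m$, a direct computation followed by minimization over all real $a$ gives
$$\frac{(\partial_t+\mathcal L^a)\,\psi_\beta(\tilde y)}{\psi_\beta(\tilde y)}\ge-k+\frac{\beta\tilde y}{h}\Big(\frac{\beta r\tilde y}{m}-r+\dot s\Big)\ge c+\frac\gamma\delta.$$
The last inequality holds for some $\gamma=\gamma(\beta)>0$ when $\delta$ and $\rho$ are small. Dividends can only increase $\psi_\beta$, and $\psi_\beta\le1$ on $[m,\infty)$. Taking $s=0$ proves (i).

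For (ii), let $u=\omega(t)^2\psi_{3/2}(\tilde y)$. Young's inequality gives
$$(\partial_t+\mathcal L^a-c)u\ge\frac{\gamma}{2\delta}\,u-\frac{2\delta}{\gamma}\,\dot\omega^2.$$
By (6.1),
$$\int u\,d\Gamma\le C\delta\,\mathbb E[e^{-c\theta}\omega(\theta)^2]+C\delta^2.$$
Lemma 6.1(ii) gives $(V_\delta')^2\le C(1+\delta^{-2}\psi_{3/2})$, which completes the proof. $\square$

**Proof of Lemma 6.4.** By (6.7), $\mathbb Ee^{-c\theta}\to0$. Identity (6.2) and Lemma 3.1(ii) give
$$\mathbb E\int_0^\theta e^{-ct}|a_t-a_0(R_t)|\,dt\to0,\qquad \int(y-b_0)^+d\Gamma\to0.$$
Since $v'>1$ below $b_0$, they also give, for each $\eta>0$,
$$\mathbb E\int_{[0,\theta]}e^{-ct}\mathbf 1_{\{y\le b_0-\eta\}}\circ dL\to0.$$
The time marginal of $\Gamma$ is dominated by $e^{-ct}dt$, so the family is tight. Any limit point $\bar\Gamma$ is carried by $\{y\le b_0\}$.

Let $u\in C^2[m,b_0]$ with $u'(b_0)=0$. Extend it to a $C^2$ function that is constant beyond $b_0+\eta$, with second derivative bounded independently of $\eta$. Then $|u'|\le C\eta$ on $[b_0-\eta,\infty)$. Apply (6.1) with a discount rate $q\ge c$ in place of $c$. Let $\delta\to0$ and then $\eta\to0$, using the limits above and $J(\pi)\le x+\mu/c$. The result is
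$$\int e^{-(q-c)t}(qu-\mathcal Au)\,d\bar\Gamma=u(x\wedge b_0).\tag{7.8}$$

We extend (7.8) to the resolvent $u$ of (F1), which belongs to $C^2(m,b_0]$. Since $1/S'(m+)=0$, we have $1/S'(y)=\int_m^y(\mu a_0(\xi)+r\xi)\,M(d\xi)$. Hence, as $y\downarrow m$,
$$u'(y)=\frac{\int_m^y(qu-f)\,dM}{\int_m^y(\mu a_0(\xi)+r\xi)\,M(d\xi)}\longrightarrow\frac{(qu-f)(m)}{rm}.$$
The equation for $u$ and (3.3) then give $(y-m)u''(y)\to0$.

On $[m,m+\eta]$, replace $u$ by its second-order Taylor polynomial at $m+\eta$. The resulting functions $u_\eta\in C^2[m,b_0]$ satisfy $u_\eta\to u$ and $\mathcal Au_\eta\to\mathcal Au$ uniformly. Thus (7.8) holds for $u$, and
$$\int e^{-(q-c)t}f(y)\,d\bar\Gamma=\mathbb E\int_0^\infty e^{-qt}f(X_t)\,dt$$
for every $q\ge c$ and every continuous $f$. Uniqueness of Laplace transforms gives $\bar\Gamma=\Gamma_0$. The last assertion follows because $\Gamma_0\{y\ge b_0\}=0$. $\square$

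**Proof of Lemma 6.5.** The integrand in $\Delta_\rho(\varphi)$ converges to $\dot\varphi Z_0+\varphi g_0$, locally uniformly on $\{y>m\}$. This open set has full $\Gamma_0$-measure. By Lemma 6.4, the law of the integrand under $\Gamma$ converges to the law of its limit under $\Gamma_0$.

By Lemma 6.1(iii), the integrands are bounded in $L^2(\Gamma)$ in case (i), and bounded above in case (ii). So the integrals converge in the first case, and Fatou's lemma applies in the second. It remains to show that
$$\varphi(0)Z_0(x)+\int(\dot\varphi Z_0+\varphi g_0)\,d\Gamma_0=2r\,v(m)\,\ell(\varphi).\tag{7.9}$$

By (6.8), $\mathcal AZ_0=cZ_0+g_0$ on $(m,b_0)$, and the right side is continuous on $[m,b_0]$. Since $Z_0'=-yA_0v'$, we have $Z_0'(b_0)=0$ and
$$\frac{dZ_0}{dS}(m+)=-m\,v'(m)=-\frac{c\,v(m)}r.$$
Also $Z_0(x)=Z_0(x\wedge b_0)$. Facts (F1) and (F2), with (3.4), give for all $q>0$
$$Z_0(x)=\int_0^\infty e^{-qt}\Big\{\mathbb E\big[(q-c)Z_0(X_t)-g_0(X_t)\big]+2r\,v(m)\,n(t)\Big\}dt.$$
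Inverting the transform, we obtain
$$\mathbb EZ_0(X_t)=Z_0(x)+\int_0^t\mathbb E\big[cZ_0(X_u)+g_0(X_u)\big]du-2r\,v(m)\,\nu_*[0,t].$$
Integrating the derivative of $e^{-ct}\varphi(t)\,\mathbb EZ_0(X_t)$ over $[0,\infty)$ proves (7.9). $\square$

**Proof of Lemma 6.6.** This is standard convex duality. The first identity follows by substitution. The last assertion holds because $f-1-\log f\ge0$, with equality only at $f=1$. In particular $B(\varphi,\nu)\le I(\nu)$.

Let $E$ be a Lebesgue-null set carrying $\nu^\perp$. Define $\varphi_j$ to be $-\log f$ truncated to $[-j,j]$ on $[0,j]\setminus E$, to be $-j$ on $[0,j]\cap E$, and to be zero after $j$. Off $E$, the functions $\varphi_j-(e^{\varphi_j}-1)f$ are nonnegative and tend to $f-1-\log f$. On $E$, the functions $1-e^{\varphi_j}$ are nonnegative and tend to $1$. Fatou's lemma gives $B(\varphi_j,\nu)\to I(\nu)$.

Each $\varphi_j$ is a $(\nu+\nu_*)$-almost everywhere limit of uniformly bounded $C^1$ functions with a common compact support. Dominated convergence completes the proof. $\square$
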